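\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of a Region of Attraction Guarantee for DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant power loads can destabilize a DC microgrid after a large disturbance. It is therefore valuable to know that the whole operating range lies in the region of attraction. Liu, Zhang, Conejo, and Qiu proved that it does, for an RLC network of any topology with voltage sources and constant power loads, provided that a system of linear matrix inequalities is feasible and the steady-state load voltages obey an explicit lower bound. Their proof treats each load as an uncertain gain, which has a pole and must be bounded from both sides. This paper gives a short, self-contained proof under the same hypotheses. We solve the load equation for the voltage deviation instead of the current deviation, so that its coefficient becomes affine in the state. The theorem then follows from one chain of scalar inequalities and one evaluation of a quadratic form. A first-order circuit illustrates the argument in closed form.
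\end{abstract}

\section{Introduction}
DC microgrids connect sources, storage, and electronic loads with few conversion stages. A tightly regulated load, however, behaves as a constant power load (CPL): it draws more current when its voltage falls. A large disturbance can thus end in voltage collapse even if the operating point is locally stable, and an operator needs to know the region of attraction (ROA).

Several tools have been applied to this question. In~\cite{cavanagh,chang}, large-signal criteria are derived from Brayton--Moser potentials. In~\cite{monshizadeh}, the shifted stored energy is shown to decrease while the load voltages exceed explicit floors, and a sub-level set is fitted above these floors. In~\cite{najafirad}, CPLs are handled by sector bounds and linear matrix inequalities (LMIs), in the tradition of absolute stability theory~\cite{khalil,scholl}.

Liu, Zhang, Conejo, and Qiu~\cite{liu} addressed the design problem. They solve an LMI problem, compute a voltage threshold from its solution, and add that threshold to an optimal power flow (OPF) problem. Their main theorem states that every feasible control places a prescribed box of states inside the ROA. Their approach was later carried over to inverter-based microgrids~\cite{she}.

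The only proof of this theorem that we know is the original one, and it is indirect in three respects. First, it embeds the dynamics in a linear parameter varying (LPV) family and proves stability for a whole box of gains. Second, the true gains have a pole, which takes an auxiliary assumption and a feasibility lemma to exclude. Third, the extreme values of the gains over an ellipsoid must be found and converted into the threshold.

This paper dispenses with all three steps. They arise from writing the change in load current as a gain times the change in voltage. The reciprocal of that gain is \emph{affine} in the state. It has no pole, and it needs only a lower bound, which the threshold supplies directly.

Two ingredients are borrowed. Reading an LMI as a dissipation inequality on an invariant sub-level set is the classical Lyapunov proof of the circle criterion; see~\cite[Sec.~7.1]{khalil} and~\cite[Secs.~4 and~6]{scholl}. Voltage floors of the form used here appear in~\cite[Cor.~2]{monshizadeh}, the closest analysis besides~\cite{liu}. That result concerns the energy function and does not cover the general Lyapunov matrices of~\cite{liu}. Our contributions are the following:
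\begin{itemize}
\item We prove \cite[Thm.~1]{liu} under its original hypotheses, using none of its lemmas and no stability criterion as a black box.
\item We note that, under the same hypotheses, the argument gives global exponential stability if each load saturates its current at a voltage between its floor and its steady-state value.
\end{itemize}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:ps} lists the hypotheses. Section~\ref{sec:main} contains the proof. Section~\ref{sec:case} works out an example, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
We write $[a]$ for the diagonal matrix built from a vector $a$, and $\oslash$ for entrywise division. Vector inequalities are entrywise, while $\preceq$ is the semidefinite order on symmetric matrices. Numbered items of~\cite{liu} and~\cite{monshizadeh} refer to the arXiv versions.

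\subsection{DC Microgrid Model}\label{sec:mdl}
\subsubsection{Dynamical Model}
We use the model of~\cite{liu}. The state $x\in\mathbb{R}^n$ collects line currents and bus voltages, and
\begin{equation}\label{eq:mdl}
D\dot x=Ax+B_2(u\oslash R_s)-B_1(q\oslash v),\quad v=C_1x.
\end{equation}
The positive diagonal matrix $D$ holds the inductances and capacitances, and $A$ is a negative diagonal matrix plus a skew-symmetric one. The sources have setpoints $u$ and resistances $R_s$. The matrix $C_1=B_1^\top$ selects the load voltages $v$. The constant vector $q\geq0$ is the demand, written $-p_\ell$ in~\cite{liu}.

Let $\mathcal{L}=\{k:q_k>0\}$. A bus outside $\mathcal{L}$ draws no CPL current. Hence the vector field is smooth wherever $v_k\neq0$ for all $k\in\mathcal{L}$.

\subsubsection{Steady-State Model}
The operating point $x^e$ is the steady state of the network with setpoints $u$ and load voltages $v^e=C_1x^e$. The conductance matrices $Y_{\ell\ell}$ and $Y_{\ell s}$ give the currents injected at the load buses in that state, that is,
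\[
Ax^e+B_2(u\oslash R_s)+B_1(Y_{\ell\ell}v^e+Y_{\ell s}u)=0.
\]
If $v^e>0$ satisfies the power flow equation
\begin{equation}\label{eq:pf}
-q=[v^e](Y_{\ell\ell}v^e+Y_{\ell s}u),
\end{equation}
these currents equal $-q\oslash v^e$, so $x^e$ is an equilibrium of~\eqref{eq:mdl}.

\subsection{Region of Attraction}
The ROA of $x^e$ consists of the initial states whose solutions exist for all $t\geq0$ and tend to $x^e$. We need only the basic existence theory: a locally Lipschitz differential equation has unique solutions, and a solution that stays in a compact subset of the domain exists for all $t\geq0$~\cite[Thms.~3.1 and~3.3]{khalil}.

\section{Problem Statement}\label{sec:ps}
Fix any vector $\Delta\bar x>0$. The operating range is the box $\mathcal{X}^{\mathrm o}=[x^e-\Delta\bar x,\,x^e+\Delta\bar x]$.

\begin{definition}
Following~\cite{liu}, \emph{transient stability with a guaranteed ROA} means that every state in $\mathcal{X}^{\mathrm o}$ belongs to the ROA of $x^e$.
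\end{definition}

The design in~\cite{liu} starts from a vector $b>0$, written $\beta h^{\mathrm o}_+$ there. Its Co-Design problem requires a matrix $P\succ0$, a vector $\gamma>0$, and a scalar $\tau>0$ such that
\begin{equation}\label{eq:cover}
P\preceq[\gamma],\qquad \Delta\bar x^\top[\gamma]\Delta\bar x\leq1,
\end{equation}
and, with $\hat P=PD^{-1}$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\hat PA+A^\top\hat P^\top+P & \hat PB_1+\frac{\tau}{2}C_1^\top[b]\\[2pt]
B_1^\top\hat P^\top+\frac{\tau}{2}[b]C_1 & -\tau I
\end{bmatrix}\preceq0.
\end{equation}
Put $V(z)=z^\top Pz$ and $\mathcal{S}=\{z:V(z)\leq1\}$, and define
\begin{equation}\label{eq:theta}
r_k=-\min_{z\in\mathcal{S}}(C_1z)_k,\quad
\theta_k=\frac{r_k+\sqrt{r_k^2+4q_k/b_k}}{2}.
\end{equation}
In~\cite{liu} these vectors are $-\Delta x^C_{\inf}$ and $x^{Ce}_-$. They satisfy $\theta_k\geq r_k>0$ and $\theta_k(\theta_k-r_k)=q_k/b_k$. The constraint placed on the operating point is
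\begin{equation}\label{eq:lin}
v^e\geq\theta.
\end{equation}
Our task is to show that \eqref{eq:cover}--\eqref{eq:lin} put $\mathcal{X}^{\mathrm o}$ inside the ROA.

\begin{rem}
Inequality~\eqref{eq:lmi} is the form used in~\cite[App.~A]{liu}. The display \cite[(7b)]{liu} omits the transposes on $\hat P$. Read literally, it is a special case of~\eqref{eq:lmi} (see Appendix~\ref{app:sym}), so both readings are covered.
\end{rem}

\section{Transient Stability Analysis and Control}\label{sec:main}
The proof has three steps: 1) on $x^e+\mathcal{S}$, each loaded bus has a voltage at or above a floor; 2) this makes $V$ decrease; 3) the set $x^e+\mathcal{S}$ is therefore invariant, and it contains the operating range.

\subsection{Voltage Floor}
For $k\in\mathcal{L}$ and $v^e_k>0$, define the floor
\begin{equation}\label{eq:floor}
\nu_k=\frac{q_k}{b_kv^e_k}.
\end{equation}
Between the voltages $v^e_k$ and $v_k$, the ratio of the voltage change to the current change of a CPL has magnitude $v^e_kv_k/q_k$. This chord resistance is linear in $v_k$, and $\nu_k$ is the voltage at which it equals $1/b_k$.

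\subsection{Stability Condition}
\begin{prop}\label{prop:main}
Let $x^e$ be an equilibrium of~\eqref{eq:mdl}, and let \eqref{eq:cover}--\eqref{eq:lin} hold. Then $\mathcal{X}^{\mathrm o}\subseteq x^e+\mathcal{S}$. Every solution starting in $x^e+\mathcal{S}$ exists for all $t\geq0$, and $z=x-x^e$ satisfies
\begin{equation}\label{eq:decay}
V(z(t))\leq e^{-t}V(z(0)).
\end{equation}
\end{prop}

\begin{proof}
1) Let $z\in\mathcal{S}$ and $v=v^e+C_1z$. For $k\in\mathcal{L}$, \eqref{eq:theta} and~\eqref{eq:lin} give
\begin{equation}\label{eq:chain}
v_k\;\geq\;\theta_k-r_k\;=\;\frac{q_k}{b_k\theta_k}\;\geq\;\nu_k\;>\;0.
\end{equation}
In particular, the compact set $x^e+\mathcal{S}$ lies in the domain of~\eqref{eq:mdl}.

2) Subtracting the equilibrium equation from~\eqref{eq:mdl} yields $D\dot z=Az+B_1w$. Here $w_k=0$ for $k\notin\mathcal{L}$. For $k\in\mathcal{L}$,
\begin{equation}\label{eq:load}
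w_k=\frac{q_k}{v^e_k}-\frac{q_k}{v_k},
\quad\text{that is,}\quad
b_k(C_1z)_k=\frac{v_k}{\nu_k}\,w_k.
\end{equation}
Evaluate the quadratic form of~\eqref{eq:lmi} at $(z,w)$:
\begin{align}
0&\geq 2z^\top\hat P(Az+B_1w)+V+\tau w^\top([b]C_1z-w)\nonumber\\
&=\dot V+V+\tau\sum_{k\in\mathcal{L}}\Big(\frac{v_k}{\nu_k}-1\Big)w_k^2.\label{eq:key}
\end{align}
The sum is nonnegative by~\eqref{eq:chain}, so $\dot V\leq-V$ on $\mathcal{S}$.

3) A solution with $z(0)\in\mathcal{S}$ cannot reach a point with $V>1$: at the last earlier time with $V=1$ we would have $\dot V\geq0$, whereas $\dot V\leq-1$ there. The solution thus stays in a compact subset of the domain and exists for all $t\geq0$. Along it $e^tV$ is nonincreasing, which is~\eqref{eq:decay}. Finally, for $x\in\mathcal{X}^{\mathrm o}$, \eqref{eq:cover} gives
$V(z)\leq\sum_i\gamma_iz_i^2\leq\sum_i\gamma_i\Delta\bar x_i^2\leq1$.
\end{proof}

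\subsection{Control Synthesis}
Algorithm~\ref{alg} restates the procedure of~\cite{liu} in our notation.

\begin{algorithm}[h]
\caption{Control synthesis of Liu, Zhang, Conejo, and Qiu}\label{alg}
\textbf{Step 1:} With $b=\beta h^{\mathrm o}_+$ and a line search on $\beta$, solve the Co-Design problem, whose constraints are \eqref{eq:cover} and~\eqref{eq:lmi}.\\
\textbf{Step 2:} Compute $r$ from~\eqref{eq:theta}.\\
\textbf{Step 3:} Compute $\theta$ from~\eqref{eq:theta}.\\
\textbf{Step 4:} Obtain $u$ and its operating point $x^e$ from an OPF problem whose constraints include \eqref{eq:pf} and~\eqref{eq:lin}.
\end{algorithm}

\begin{thm}[{\cite[Thm.~1]{liu}}]\label{thm:main}
Suppose that Step~1 of Algorithm~\ref{alg} returns a feasible point and that $u$ is feasible in Step~4. Then system~\eqref{eq:mdl} with control $u$ is transiently stable with a guaranteed ROA.
\end{thm}
\begin{proof}
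Since $v^e\geq\theta>0$, equation~\eqref{eq:pf} makes $x^e$ an equilibrium. Proposition~\ref{prop:main} applies. As $P\succ0$, \eqref{eq:decay} shows that $x^e$ is exponentially stable and attracts all of $\mathcal{X}^{\mathrm o}$.
\end{proof}
No optimality is used in either step.

\subsection{Discussions}
\subsubsection{Comparison With the Original Proof}
The function $V$ and the covering of the box are prescribed by the algorithm and are common to both proofs. The sign of the sum in~\eqref{eq:key} is the sector condition that~\cite{liu} feeds into the S-procedure. The saving lies in how this sign is obtained.

In~\cite{liu} one writes $w_k=h_k(C_1z)_k$ with $h_k=q_k/(v^e_kv_k)$ and must show $0\leq h_k\leq b_k$ on $\mathcal{S}$. Assumption~1, Lemma~3, and Appendix~B of that paper exclude the pole of $h_k$. Its Lemma~2 and Appendix~C treat the supremum and infimum of $h_k$ and the resulting quadratic inequality. Here the single line~\eqref{eq:chain} does this work. Its Lemma~1 and Appendix~A then establish the decrease of $V$ for the whole LPV family, with a case distinction on the sign of each voltage deviation. Here~\eqref{eq:load} turns each load term into a square times an affine function, so no family and no cases are needed.

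\subsubsection{Other Models}
Proposition~\ref{prop:main} uses no structural property of $A$, so it also applies to closed-loop models of the form~\eqref{eq:mdl}. The floor has a further meaning for loads that saturate their current at low voltage, a model used in~\cite{chang}.

\begin{prop}\label{prop:lim}
Under the hypotheses of Proposition~\ref{prop:main}, replace the current $q_k/v_k$ by $q_k/\max\{v_k,\mu_k\}$ for every $k\in\mathcal{L}$, where $\nu_k\leq\mu_k\leq v^e_k$. Then~\eqref{eq:decay} holds for every initial state in $\mathbb{R}^n$ and all $t\geq0$.
\end{prop}
The proof is in Appendix~\ref{app:lim}. Theorem~\ref{thm:main} does not depend on it.

\section{Case Study}\label{sec:case}
We compare the floor with the true ROA boundary in a circuit where both are explicit. A source feeds a capacitor and a CPL with $q>0$ through a conductance $G=1/R_s$:
\[
C\dot v=G(u-v)-q/v.
\]
Time is in seconds, and we assume $G>C/2$. Inequality~\eqref{eq:lmi} reduces to
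\[
\tau P\,(2G/C-1)\geq(P/C+\tau b/2)^2.
\]
The right side is at least $2\tau bP/C$, with equality at $\tau=2P/(bC)$. The largest feasible $b$ is therefore $G-C/2$.

Given an equilibrium $v^e>0$, put $v^{\mathrm u}=q/(Gv^e)$. The dynamics factor as
\[
C\dot v=-G\,(v-v^e)(v-v^{\mathrm u})/v.
\]
If $v^{\mathrm u}<v^e$, the ROA is exactly $(v^{\mathrm u},\infty)$; the same scalar equation is studied in~\cite[Sec.~6]{monshizadeh}. For the largest $b$, the floor is
\[
\nu=\frac{v^{\mathrm u}}{1-C/(2G)}.
\]
With $R_s=0.5~\Omega$ and $C=0.5$~mF, it exceeds the true boundary by about $0.0125\%$. We make no such accuracy claim for networks with inductance.

\section{Conclusion}\label{sec:con}
This paper gives a direct proof of the ROA guarantee of~\cite{liu}. Once the load equation is solved for the voltage deviation, the LMI says that $V$ decreases above the voltage floors, and the linear constraint says that the ellipsoid does not reach below them. It would be of interest to find a similar reduction for the inverter-based models of~\cite{she}.

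\appendices
\section{Justification of Remark 1}\label{app:sym}
The matrix printed in~\cite[(7b)]{liu} has upper left block $\hat PA+A^\top\hat P+P$. Symmetry of this block means that $K=\hat P-\hat P^\top$ solves $KA+A^\top K=0$. Then $e^{A^\top t}Ke^{At}$ is constant in $t$. It tends to zero because the network matrix $A$ is Hurwitz. Hence $K=0$, and the printed inequality coincides with~\eqref{eq:lmi}.

\section{Justification of Proposition~\ref{prop:lim}}\label{app:lim}
The modified vector field is Lipschitz on $\mathbb{R}^n$, and $x^e$ remains an equilibrium because $\mu_k\leq v^e_k$. For $k\in\mathcal{L}$, let $\tilde v_k=\max\{v_k,\mu_k\}$, so that now $w_k=q_k/v^e_k-q_k/\tilde v_k$. As in~\eqref{eq:load}, $b_k(\tilde v_k-v^e_k)=(\tilde v_k/\nu_k)w_k$. Therefore
\[
w_k\big(b_k(C_1z)_k-w_k\big)
=\Big(\frac{\tilde v_k}{\nu_k}-1\Big)w_k^2+b_kw_k(v_k-\tilde v_k).
\]
The first term is nonnegative since $\tilde v_k\geq\nu_k$. The second vanishes unless $v_k<\tilde v_k=\mu_k\leq v^e_k$, in which case $w_k\leq0$ and it is nonnegative too. The first line of~\eqref{eq:key} now gives $\dot V\leq-V$ on all of $\mathbb{R}^n$. Every solution is thus bounded, exists for all $t\geq0$, and satisfies~\eqref{eq:decay}.

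\end{document}
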